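\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\An}{\widehat{\mathcal A}_n}
\newcommand{\cF}{\mathcal F}
\newcommand{\hu}{\widehat u}
\newcommand{\Imin}{I^*_{min}}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1.}\\}
\newcommand{\eop}{\hspace*{\fill}$\blacksquare$\medskip}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Distribution-free Change-point Detection by the LASSO Method:\\ a Classification of Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a penalty of order $\sqrt{n\log n}$, the quantile LASSO of Ciuperca and Maciak finds every change-point to within a distance of that order, whatever the tails of the errors. We determine which convex losses with a unique minimum share this property, for finitely many fixed, well separated jumps and i.i.d.\ errors with a smooth positive density. The loss $|x|^p$ has it if and only if $p=1$ or $p\ge2$. For segments of length of order $n$, the distance is bounded in probability if $p=1$. The best rate valid for every such error law is $(n\log n)^{1/p}$ if $1<p<2$ and $(n\log n)^{1/2}$ if $p\ge 2$. We also give a formula for the distance that can be guaranteed uniformly in the error law. At a given penalty, the quantile loss has the worst possible order and least squares the best. For least squares, strict stationarity of the errors suffices, and we bound the probability of a miss with an asymptotically sharp constant. Finally, for every non-Lipschitz loss we construct an error law under which no tuning gives a better order of accuracy than an equally spaced grid with the same number of points.
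\end{abstract}

\noindent\textit{Keywords:} quantile LASSO; fused LASSO; change-points; convex loss; heavy tails; lower bounds.

\section{Introduction}

A total variation penalty turns change-point detection in a piece-wise constant model into one convex problem. The fit usually has too many jumps. Its detection guarantees are therefore one-sided: they state that every true change-point has an estimated one nearby. This is called screening.

For the least squares loss, Harchaoui and L\'evy-Leduc \cite{HL} proved screening under i.i.d.\ sub-Gaussian errors, provided that the number of change-points is not underestimated. With penalty $\Lambda$ and jumps of size $J$, their radius is anything of larger order than $\Lambda/J$ and $(\log n)/J^2$. Lin et al.\ \cite{Lin} obtained a much smaller radius for $\Lambda$ of order $\sqrt n$, again for sub-Gaussian errors. False change-points were studied in \cite{RW} by means of fluctuation theory.

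Ciuperca and Maciak \cite{CM} replaced the square by the quantile check function in order to remove the tail condition. They take $\Lambda$ of order $\sqrt{n\log n}$ and obtain screening at every radius of larger order than $\Lambda$, for i.i.d.\ errors with a smooth positive density. Sharper estimation bounds for this estimator followed in \cite{MC} and \cite{GC}. The work closest to ours is that of Zhang and Chatterjee \cite{ZC}. They bound the pointwise error for a general convex loss whose scores are sub-Gaussian, a condition that covers all error laws only if the loss is Lipschitz. For estimators without a total variation penalty, the influence of the loss under outliers and heavy tails is examined in \cite{FR} and \cite{MBR}.

These results suggest that the guarantee of \cite{CM} comes from the bounded score, and that it deteriorates as the loss grows faster. We show that this is not so. Our main result is a necessary and sufficient condition on the loss for that guarantee to hold under the assumptions of \cite{CM}. It holds for $|x|$ and for $x^2$, and it fails for every power in between. For least squares it needs no density, no moments and no independence. What distinguishes a bounded score is the number of reported change-points: only Lipschitz losses can beat a data-free grid for every error law. We know of no earlier screening bound for an unbounded score without tail conditions, nor of lower bounds that distinguish between convex losses in this problem.

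Section \ref{model} fixes the notation and Section \ref{results} states the general theorems. Section \ref{examples} treats the power losses and two particular error laws, and Section \ref{conclusion} concludes. The theorems are proved in the appendix, without using the results of \cite{CM}.

\section{Model and Notations}\label{model}

We observe
\[
Y_i=u^*_i+\varepsilon_i,\qquad u_i^*=\mu_k^*\quad\text{for } t^*_{k-1}\le i<t^*_k,\quad k=1,\dots,K^*+1,
\]
where $1=t_0^*<t_1^*<\dots<t^*_{K^*+1}=n+1$. The jump sizes are $J_k=|\mu^*_{k+1}-\mu_k^*|>0$, and $\Imin$ is the length of the shortest of the $K^*+1$ segments.

A \emph{loss} is a convex function $\rho:\R\to\R$ whose only minimizer is $0$. Its right derivative $\psi$ is the \emph{score}, and $\psi_-$ is its left derivative. Both are negative on $(-\infty,0)$ and positive on $(0,\infty)$. For $\Lambda>0$, let $\hu$ be a minimizer of
\begin{equation}\label{crit}
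\sum_{i=1}^n\rho(Y_i-u_i)+\Lambda\sum_{i=2}^n|u_i-u_{i-1}|.
\end{equation}
The quantile LASSO has $\rho(x)=x(\tau-1_{\{x<0\}})$ and the standard LASSO has $\rho(x)=x^2/2$. Our $\Lambda$ is written $n\lambda_n$ in \cite{CM}. Put
\[
\An=\{i\ge 2:\hu_i\ne\hu_{i-1}\},\qquad D_k=\min_{i\in\An}|i-t_k^*|,\qquad D=\max_{1\le k\le K^*}D_k,
\]
with $D_k=\infty$ if $\An$ is empty. For a positive integer $r\le\Imin$, the inequality $D_k\ge r$ says that $\hu$ is constant on $\{t_k^*-r,\dots,t_k^*+r-1\}$.

\begin{rem}
The minimizer need not be unique. All our bounds, upper and lower, hold for every choice of it. Adding a constant to the data does not change $\An$, so the errors need no centering.
\end{rem}

\section{Theoretical Results}\label{results}

Let $\cF$ be the class of laws whose density is positive everywhere and has a bounded continuous derivative. We use the following assumptions.
\begin{itemize}
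\item[\textbf{(A1)}] The number $K^*\ge1$ and the levels $\mu_k^*$ do not depend on $n$.
\item[\textbf{(A2)}] The errors are i.i.d.\ with a law $F\in\cF$ that does not depend on $n$.
\item[\textbf{(A3)}] $\Lambda=\Lambda_n=C_0\sqrt{n\log n}$ for some $C_0>0$, and $\Imin/\Lambda_n\to\infty$.
\end{itemize}
This is the setting of \cite{CM}, except that our $\Imin$ also counts the first segment. All three theorems of that paper follow from
\begin{equation}\label{screen}
D=O_\PP(\Lambda_n).
\end{equation}
Indeed, if $\Lambda_n\ll n\delta_n\le\Imin$, then with probability tending to one each of the disjoint sets $\{i:|i-t_k^*|<n\delta_n/2\}$ meets $\An$.

We call $\rho$ \emph{defective} if the score of $\rho$, or the score of $x\mapsto\rho(-x)$, satisfies all of the following:
\begin{itemize}
\item[\textbf{(D1)}] $\psi(y)\to\infty$ as $y\to\infty$;
\item[\textbf{(D2)}] $\liminf_{y\to\infty}\psi(y+L)/\psi(y)=1$ for some $L>0$;
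\item[\textbf{(D3)}] $\liminf_{x\to-\infty}[\psi(x+L)-\psi(x)]=0$ for every $L>0$.
\end{itemize}
By (D1), a few outliers can pull the fit far above the other observations. By (D2) and (D3), neither group then reacts to a shift of the signal. The first theorem shows that this is the only obstruction to \eqref{screen}.

\begin{theo}\label{T1}
Assume (A1) -- (A3).
\begin{itemize}
\item[(i)] If $\rho$ is Lipschitz, then $D=O_\PP(1)$ and $|\An|=O_\PP(\sqrt n)$ for every $F\in\cF$.
\item[(ii)] If $\rho$ is neither Lipschitz nor defective, then $D=O_\PP(\Lambda_n)$ for every $F\in\cF$. For every sequence $r_n=o(\Lambda_n)$ there is an $F\in\cF$ with $\limsup_n\PP[D_1\ge r_n]=1$.
\item[(iii)] If $\rho$ is defective, there is $J_\rho>0$ with the following property. For every signal whose levels lie in an interval of length $J_\rho$, there is an $F\in\cF$ such that $D_1/\Lambda_n\to\infty$ in probability along a subsequence. Moreover, some $F\in\cF$ and some signal with $K^*=2$ satisfying (A1) and (A3) give $\limsup_n\PP[\An=\emptyset]=1$.
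\end{itemize}
Thus \eqref{screen} holds for all signals and errors satisfying (A1) -- (A3) if and only if $\rho$ is not defective.
\end{theo}

The bound on $D$ in part (i) is essentially contained in Theorem 1 of \cite{ZC}; we include it to complete the classification. The check and Huber losses fall under (i). The square, the expectile losses and $e^x-x$ fall under (ii). The powers $|x|^p$ with $1<p<2$ are defective, and so is a loss that is linear on the left and quadratic on the right.

Next we ask which radius is valid uniformly in $F$, for an arbitrary penalty. Fix $J>0$ and let $\Delta_J(x)=\psi(x+J)-\psi(x)$. For $x<0<y$ put $a=-\psi(x)$ and $b=\psi(y)$. Under the two-point law $G_{x,y}=(b\,\delta_x+a\,\delta_y)/(a+b)$ the score has mean zero and variance $ab$. A shift by $J$ moves its mean by
\[
\kappa(x,y)=\frac{b\,\Delta_J(x)+a\,\Delta_J(y)}{a+b}.
\]
With the conventions $\Lambda/0=\infty$ and $\sup\emptyset=0$, define
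\begin{equation}\label{Rdef}
R_J(\Lambda)=\sup\Big\{\min\Big(\frac{\Lambda}{\kappa(x,y)},\frac{\Lambda^2}{ab}\Big):\ x<0<y,\ a\le\Lambda,\ b\le\Lambda\Big\}.
\end{equation}

\begin{theo}\label{T2}
Fix a loss $\rho$ and $J>0$.
\begin{itemize}
\item[(i)] There is $C=C(\rho,J)$ with the following property. If the errors are i.i.d.\ with any continuous law, $J_k=J$ and $\Lambda\ge1$, then
\[
\PP[D_k\ge qm]\le 2q\,(9/16)^{q-1}
\]
for all positive integers $q,m$ with $m>R_J(C\Lambda)$ and $qm\le\Imin$.
\item[(ii)] Let the levels be $0,J,0$, with $t_2^*-t_1^*=\Imin=r_n$. If $r_n<R_J(\eta_n\Lambda_n)$ for some $\eta_n\to0$, there are $F_n\in\cF$ such that $\PP[\min(D_1,D_2)\ge r_n]\to1$ under i.i.d.\ errors with law $F_n$ and penalty $\Lambda_n$.
\item[(iii)] For large $\Lambda$ we have $c\Lambda\le R_J(\Lambda)\le C\Lambda^2$, with positive constants depending on $\rho$ and $J$. The standard LASSO has $R_J(\Lambda)=\Lambda/J$. Every Lipschitz loss has $R_J(\Lambda)\asymp\Lambda^2$.
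\end{itemize}
\end{theo}

The Lipschitz losses are thus the best for each fixed $F$ and the worst uniformly in $F$. Under (A3) their uniform radius exceeds $n$. At the other extreme, the standard LASSO does not even need independent errors.

\begin{theo}\label{T3}
Let $\rho(x)=x^2/2$, $\Lambda>0$ and $h=4\Lambda/J_k$, and let $r\le\Imin$ be a positive integer.
\begin{itemize}
\item[(i)] If the errors come from a strictly stationary sequence and $r>4h$, then
\[
\PP[D_k\ge r]\le\frac{h+1}{r-4h}.
\]
\item[(ii)] Let $n=2r$, $K^*=1$, $t_1^*=r+1$ and $r>4h$. The supremum of $\PP[\An=\emptyset]$ over strictly stationary error sequences is at least $(h-1)/(r+h)$.
\item[(iii)] If the errors are exchangeable, then $\PP[D_k\ge r]\le\binom{2q}{q}^{-1}$ with $q=\lfloor r/(\lfloor h\rfloor+1)\rfloor$.
\end{itemize}
\end{theo}

The worst-case probability of a miss under stationarity is therefore asymptotic to $4\Lambda/(J_kr)$ when $1\ll h\ll r$. In particular, under (A1) and (A3) the conclusions of \cite{CM} hold for the standard LASSO with arbitrary strictly stationary errors.

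This does not make least squares robust. As noted in \cite{Lin}, screening says little when many change-points are reported: an equally spaced grid of $N$ points screens at radius $n/N$ without looking at the data. The last theorem of this section shows that an unbounded score may do no better, even if an oracle chooses the penalty after seeing the data.

\begin{theo}\label{T4}
For every non-Lipschitz loss there is an $F\in\cF$, depending only on the loss, with the following property. Assume (A1) and (A2) with this $F$. Let $r_n$ and $N_n$ be positive integers with $r_n=o(\Imin)$ and $r_nN_n=o(n)$. Then
\[
\PP\Big[\text{for some }\Lambda>0\text{ some minimizer has }\min_kD_k<r_n\text{ and }|\An|\le N_n\Big]\to0 .
\]
\end{theo}

For a Lipschitz loss, in contrast, Theorem \ref{T1}(i) gives $(D+1)|\An|=O_\PP(\sqrt n)$ under (A1) -- (A3).

\section{Examples}\label{examples}

For the power losses the rate in Theorem \ref{T1}(iii) can be found exactly.

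\begin{theo}\label{T5}
Let $\rho(x)=|x|^p/p$ with $p>1$. Assume (A1) -- (A3) and $\liminf_n\Imin/n>0$, and put
\[
\gamma_n=(n\log n)^{1/\min(p,2)}.
\]
Then $D=O_\PP(\gamma_n)$ uniformly in $F\in\cF$. For every $r_n=o(\gamma_n)$ there is a single $F\in\cF$ with $\limsup_n\PP[D_1\ge r_n]=1$.
\end{theo}

The exponent of $n$ tends to $1$ as $p\downarrow1$, although $D=O_\PP(1)$ at $p=1$. An arbitrarily small increase of the power thus destroys almost all of the guarantee for the median LASSO.

\medskip\noindent\textbf{Cauchy errors.} Consider the standard LASSO under (A1) and (A3) with i.i.d.\ standard Cauchy errors. Theorem \ref{T3} gives $D=O_\PP(\Lambda_n)$. Here the rate is attained along the whole sequence: $\PP[D_k\ge r_n]\to1$ for all positive integers $r_n=o(\Lambda_n)$.

To see this, take integers $M$ with $r_n\ll M\ll\Lambda_n$. Extend the $2r_n$ indices around $t_k^*$ by $M$ indices on each side. Interval sums of the $Y_i$ are uniformly $O_\PP(r_n)$ in the central part and $O_\PP(M)$ in the whole window. On each extension, the outward partial sums divided by $M$ are distributed as a Cauchy process with constant drift, sampled at the multiples of $1/M$. By Blumenthal's zero-one law such a process almost surely takes both signs on $[0,1]$. Lemma \ref{Lrec} with $c=0$ then excludes a jump in the central part.

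\medskip\noindent\textbf{Two clusters.} Assume (A1) and (A3), and let $L>\max_k|\mu_k^*|$. Let the errors be i.i.d.\ with mass $\tau$ below $-L$ and mass $1-\tau$ above $L$. For the check loss, the scores $\psi(Y_i)$ are i.i.d., bounded and centered. Their interval sums are uniformly $O_\PP(\sqrt n)$, and Lemma \ref{Lrec} gives $\PP[\An=\emptyset]\to1$. So the quantile LASSO needs some condition such as the positivity of the density, while the standard LASSO satisfies \eqref{screen} for these errors too.

\section{Conclusion and Final Remarks}\label{conclusion}

The guarantee of \cite{CM} extends to exactly the non-defective losses. Its rate is far from sharp for the quantile LASSO with a fixed error law, but it is the sharp distribution-free rate of the standard LASSO. Screening alone therefore does not establish robustness. It has to be paired with a bound on the number of estimated change-points.

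The single distributions behind the lower bounds in Theorems \ref{T1} and \ref{T5} are built for the purpose, and they act along subsequences. The lower bound in Theorem \ref{T2} uses a short segment and a law that depends on $n$. We have not determined the best constants in Theorem \ref{T2} or the best exponent in Theorem \ref{T3}(iii).

\appendix
\section{APPENDIX: Proofs}

\subsection{Auxiliary lemmas and their proofs}

We use the optimality conditions for \eqref{crit} in their usual cumulative form (see \cite{DK,HL}). A vector $\hu$ is a minimizer if and only if there are $g_l\in[\psi_-(Y_l-\hu_l),\psi(Y_l-\hu_l)]$ and $z_1,\dots,z_{n+1}\in[-\Lambda,\Lambda]$ with $z_1=z_{n+1}=0$ such that
\begin{equation}\label{kkt}
\sum_{l=i}^jg_l=z_i-z_{j+1}\quad(i\le j),\qquad z_i=\Lambda\,\mathrm{sign}(\hu_i-\hu_{i-1})\quad(i\in\An).
\end{equation}
The problem is invariant under time reversal. It is also invariant under \emph{reflection}, which replaces $Y$, $\hu$ and $\rho$ by $-Y$, $-\hu$ and $\rho(-\,\cdot)$. We write $x^-=\max(-x,0)$.

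The first lemma gives the upper bounds for general losses. The difficulty is that the fitted level depends on the data and may be anywhere on the line.

\begin{lem}\label{Lup}
Let the errors be i.i.d.\ with a continuous law, let $J=J_k$ and let $m\ge1$ be an integer. At least one of the following holds.
\begin{itemize}
\item[(a)] $\PP[D_k\ge qm]\le2q(9/16)^{q-1}$ for every integer $q\ge1$ with $qm\le\Imin$.
\item[(b)] For some $c\in\R$, the variable $X=\varepsilon_1-c$ and the event $A=\{|\psi(X)|\le2\Lambda,\ |\psi(X+J)|\le2\Lambda\}$ satisfy $\PP[A]^m>1/2$ and
\[
|\EE[\psi(X)\mid A]|\le\frac{18\Lambda}m,\quad|\EE[\psi(X+J)\mid A]|\le\frac{18\Lambda}m,\quad\EE[\psi(X)^2\mid A]\le\frac{164\Lambda^2}m.
\]
\end{itemize}
\end{lem}

\pf{Lemma \ref{Lup}}
Let $E_c$ be the event that $|\sum_{l\in B}\psi(\varepsilon_l-c)|\le2\Lambda$ for every interval $B\subset\{1,\dots,m\}$.

\textbf{Case 1: $\PP[E_c\cap E_{c-J}]\le1/2$ for all $c$.} Then $\PP[E_c]+\PP[E_{c-J}]\le3/2$, so $\PP[E_c]\,\PP[E_{c-J}]\le9/16$.

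Cut $\{t_k^*-qm,\dots,t_k^*+qm-1\}$ into $2q$ blocks of length $m$. Let $I_j$ be the set of $c$ such that, for every interval $B$ in block $j$,
\[
\sum_{l\in B}\psi_-(Y_l-c)\le2\Lambda\qquad\text{and}\qquad\sum_{l\in B}\psi(Y_l-c)\ge-2\Lambda .
\]
By monotonicity and one-sided continuity, $I_j$ is a closed interval, possibly empty or unbounded. The $I_j$ are independent. If $D_k\ge qm$, they all contain the fitted level, by \eqref{kkt}.

For fixed $c$ we have $\psi_-(Y_l-c)=\psi(Y_l-c)$ almost surely. Hence $\PP[c\in I_j]$ equals $\PP[E_{c'}]$ on one side of $t_k^*$ and $\PP[E_{c'-J}]$ on the other, where $c'=c-\min(\mu_k^*,\mu^*_{k+1})$.

If the sets $I_j\cap[-N,\infty)$ have a common point, the left endpoint of one of them is a common point. For each $j$, condition on block $j$, which fixes its endpoint. The other blocks include $q-1$ on each side, so they all contain this point with probability at most $(9/16)^{q-1}$. Summing over $j$ and letting $N\to\infty$ gives (a).

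\textbf{Case 2: $\PP[E_c\cap E_{c-J}]>1/2$ for some $c$.} On this event each of $\varepsilon_1,\dots,\varepsilon_m$ satisfies the constraints defining $A$, so $\PP[A]^m>1/2$. Condition on these $m$ constraints. The errors remain i.i.d., and the event still has probability above $1/2$.

Let $v$ be the conditional variance of $\psi(X)$. Let $S_j$ be the difference of two independent copies of $\sum_{l\le j}\psi(\varepsilon_l-c)$. Its steps are centered and bounded by $4\Lambda$. With probability above $1/4$ it stays in $[-4\Lambda,4\Lambda]$ up to time $m$. Stopping the martingale $S_j^2-2vj$ at the first exit or at time $m$ gives $2vm/4\le(8\Lambda)^2$, that is, $mv\le128\Lambda^2$.

By Chebyshev's inequality, $\sum_{l\le m}\psi(\varepsilon_l-c)$ is within $16\Lambda$ of its mean with probability at least $1/2$. It is within $2\Lambda$ of zero with probability above $1/2$. This proves the first bound in (b), and the second is proved in the same way. Finally, $m\,\EE[\psi(X)^2\mid A]\le128\Lambda^2+18\Lambda\cdot2\Lambda$.
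\eop

The next two lemmas are deterministic. They exclude a jump whatever the data outside a window may be.

\begin{lem}\label{Lrec}
Let $W=\{\alpha,\dots,\omega\}\subset\{1,\dots,n\}$ and $c\in\R$. Suppose that $\rho$ is differentiable at $Y_l-c$ for $l\in W$, and put $\zeta_l=\psi(Y_l-c)$. Suppose also that $|\sum_{l\in B}\zeta_l|<\Lambda$ for all intervals $B\subset W$. If $i\in\An$ and $\alpha<i\le\omega$, then one of the following holds:
\begin{itemize}
\item[(R)] $\omega<n$, and the sums $\zeta_i+\dots+\zeta_j$, $i\le j\le\omega$, are all $\ge0$ or all $\le0$;
\item[(L)] $\alpha>1$, and the sums $\zeta_j+\dots+\zeta_{i-1}$, $\alpha\le j<i$, are all $\ge0$ or all $\le0$.
\end{itemize}
In particular, $\An=\emptyset$ if $W=\{1,\dots,n\}$.
\end{lem}

\pf{Lemma \ref{Lrec}}
Either the larger of $\hu_{i-1},\hu_i$ is above $c$ or the smaller is below $c$. By reflection and time reversal we may assume that $\hu_i>\max(\hu_{i-1},c)$. Let $\{i,\dots,e\}$ be the longest interval starting at $i$ on which $\hu_l>c$. Then $z_i=\Lambda$ and $z_{e+1}\le0$, and $g_l\le\zeta_l$ for $i\le l\le\min(e,\omega)$.

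If $e\le\omega$, then \eqref{kkt} gives $\zeta_i+\dots+\zeta_e\ge\Lambda$, which is excluded. So $\omega<e\le n$, and $\zeta_i+\dots+\zeta_j\ge\Lambda-z_{j+1}\ge0$ for $i\le j\le\omega$.
\eop

\begin{lem}\label{Lout}
Let $i\in\An$, $s\ge\max(Y_{i-1},Y_i)$, $1\le\alpha<i\le\omega\le n$ and $T\ge\sum_{l=\alpha}^{\omega}\psi(Y_l-s)^-$. If $\psi(Y_\alpha-s)>T$ and $\psi(Y_\omega-s)>T$, then $2\Lambda\le T$.
\end{lem}

\pf{Lemma \ref{Lout}}
By time reversal assume $\hu_i>\hu_{i-1}$. Then $g_i=\Lambda-z_{i+1}\ge0$, so $Y_i\ge\hu_i$ and hence $\hu_{i-1}<s$. Let $\{e,\dots,i-1\}$ be the longest interval ending at $i-1$ on which $\hu_l<s$. On it, $g_l\ge\psi(Y_l-s)$.

If $e\le\alpha$, then $0\ge z_\alpha-\Lambda=\sum_{l=\alpha}^{i-1}g_l>T-T$, a contradiction. Hence $e>\alpha$ and $z_e=-\Lambda$, so that $-2\Lambda=\sum_{l=e}^{i-1}g_l\ge-T$.
\eop

\begin{lem}\label{Lmask}
Consider a sequence of models with $0\le u_i^*\le J$ and i.i.d.\ errors with a continuous law. All quantities may vary along the sequence. Suppose that, for some $c$, the variable $\xi=\psi(\varepsilon_1-c)$ has mean zero, variance $\sigma^2$ and modulus at most $\beta$. Let $V\subset\{1,\dots,n\}$ be an interval of $v$ indices. Put $\kappa=\EE\Delta_J(\varepsilon_1-c)$ and $\theta=\beta+\sigma\sqrt v$. Assume that $\theta=o(\Lambda)$ and that one of the following holds:
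\begin{itemize}
\item[(a)] $\kappa\theta=o(\sigma^2)$;
\item[(b)] the signal vanishes outside $V$, and $v\kappa=o(\Lambda)$.
\end{itemize}
Then, with probability tending to one, every minimizer is constant on $V$.
\end{lem}

\pf{Lemma \ref{Lmask}}
Choose $s=o(\Lambda)$ with $\theta=o(s)$, such that $\kappa s=o(\sigma^2)$ in case (a) and $v\kappa=o(s)$ in case (b). Put $M=\lceil s^2/\sigma^2\rceil$. Then $M/v\to\infty$ and $M\sigma^2\sim s^2$. Let $W=\{\alpha,\dots,\omega\}$ be $V$ extended by $M$ indices on each side and cut at $1$ and $n$.

Write $\psi(Y_l-c)=\xi_l+d_l$, where $\xi_l=\psi(\varepsilon_l-c)$ and $0\le d_l\le\Delta_J(\varepsilon_l-c)$. The mean of $\sum_Wd_l$ is at most $(2M+v)\kappa$ in case (a) and at most $v\kappa$ in case (b). In both cases it is $o(s)$. By Kolmogorov's maximal inequality, the interval sums of the $\xi_l$ are uniformly $o_\PP(s)$ in $V$ and $O_\PP(s)$ in $W$. Thus Lemma \ref{Lrec} applies with probability tending to one.

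If $\omega<n$, the right extension has its full length $M$. Since $\beta=o(s)$, the partial sums of the $\xi_l$ along it, divided by $s$, converge to Brownian motion on $[0,1]$. This is the invariance principle under Lindeberg's condition \cite{Pr}. Brownian motion almost surely has a positive maximum and a negative minimum. The $d_l$ and the terms in $V$ contribute only $o_\PP(s)$. Hence, with probability tending to one, (R) fails for all $i\in V$ at once. The same argument excludes (L).
\eop

The last lemma passes from a sequence of laws to a single law, in the manner of classical slow-rate constructions such as \cite{De}. Fix a smooth density $\varphi$ with compact support. Let $Q_x$ be the law with density $\varphi(\cdot-x)$, and let $\mathcal G$ be the set of finite mixtures of these laws.

\begin{lem}\label{Lglue}
Let $B_{j,n}\subset\R^n$ be Borel sets. Suppose that for all $j\ge1$, $G\in\mathcal G$ and $\eta\in(0,1)$ there are arbitrarily large $n$ with the following property: some $G'=(1-w)G+wQ_x$ with $0\le w\le\eta$ satisfies $G'^{\otimes n}(B_{j,n})\ge1-\eta$. Then there are $F\in\cF$ and $n_1<n_2<\cdots$ with $F^{\otimes n_j}(B_{j,n_j})\to1$.
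\end{lem}

\pf{Lemma \ref{Lglue}}
Enumerate the rationals as $x_1,x_2,\dots$, and start from $G_0=Q_0$ and $n_0=1$. At stage $j$, apply the hypothesis with $\eta_j=2^{-j}/n_{j-1}$ to the law $(1-\eta_j)G_{j-1}+\eta_jQ_{x_j}$. This gives $n_j>n_{j-1}$ and a law $G_j$.

Stage $j$ moves at most $2\eta_j$ of the mixing weight. So $G_j$ converges in total variation to a countable mixture $F$. Every $Q_{x_j}$ keeps a positive weight, hence $F\in\cF$. The total variation distance between $F^{\otimes n_j}$ and $G_j^{\otimes n_j}$ is at most $n_j\sum_{l>j}2\eta_l\le2^{1-j}$.
\eop

\subsection{Proofs of Theorems}

\pf{Theorem \ref{T1}}
\textbf{Step 1: Lipschitz losses.} The function $c\mapsto\EE\psi(\varepsilon_1-c)$ is continuous, strictly decreasing and changes sign. Let $c_0$ be its zero and put $\xi_l=\psi(\varepsilon_l-c_0)$. Let $\Omega_n$ be the event that all interval sums of $\xi_1,\dots,\xi_n$ have modulus below $\Lambda_n$. By (A3), $\PP[\Omega_n]\to1$.

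On $\Omega_n$, apply Lemma \ref{Lrec} to each segment with $c=\mu_k^*+c_0$. A nondegenerate centered random walk with finite variance stays nonnegative for $m$ steps with probability $O(m^{-1/2})$ \cite[Sections XII.7 and XVIII.5]{Fe}. Summing over positions gives $\EE[|\An|;\Omega_n]=O(\sqrt n)$.

For the bound on $D$ we argue as in Lemma 7 of \cite{ZC}. Put $\eta=\min_kJ_k/3$. Let $i$ lie in a segment of level $\mu$, with at least $r$ indices of that segment on each side. Suppose that $\hu_i>\mu+c_0+\eta$. Let $B=\{\alpha,\dots,\omega\}$ be the largest interval around $i$, within the segment, on which this inequality holds. By \eqref{kkt},
\[
\sum_{l\in B}\psi(\varepsilon_l-c_0-\eta)\ge z_\alpha-z_{\omega+1}.
\]
The summands are at most $\xi_l$ and have a negative mean. There are three cases.
\begin{itemize}
\item If $B$ contains neither end of the segment, the right side is $2\Lambda_n$. This is impossible on $\Omega_n$.
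\item If $B$ contains exactly one end, the right side is nonnegative and $|B|>r$. By the strong law, the probability that such a $B$ exists tends to zero as $r\to\infty$, uniformly in $n$.
\item If $B$ is the whole segment, the right side is at least $-2\Lambda_n=o(|B|)$. This has vanishing probability.
\end{itemize}
Downward deviations are treated by reflection. Taking $i=t_k^*\pm(r+1)$, we get $\lim_r\limsup_n\PP[D_k>r+1]=0$. This proves (i).

\medskip\noindent\textbf{Step 2: if \eqref{screen} fails, then $\rho$ is defective.} If \eqref{screen} fails, there are $k$, $\epsilon>0$ and, along a subsequence, integers $r_n\le\Imin$ with $r_n/\Lambda_n\to\infty$ and $\PP[D_k\ge r_n]\ge\epsilon$. Fix $q$ with $2q(9/16)^{q-1}<\epsilon$. Put $m=\lfloor r_n/q\rfloor$ and $J=J_k$.

Alternative (a) of Lemma \ref{Lup} fails. So there are variables $X_n=\varepsilon_1-c_n$ and events $A_n$ with
\begin{equation}\label{three}
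\PP[A_n]\to1,\qquad\EE[\psi(X_n);A_n]\to0,\qquad\EE[\psi(X_n+J);A_n]\to0.
\end{equation}
In particular, $\EE[\Delta_J(X_n);A_n]\to0$.

For fixed $x$, the event $\varepsilon_1\in[x-J/2,x]$ has positive probability. On it, $\Delta_J(X_n)\ge\psi(x+J/2-c_n)-\psi(x-c_n)$. So this increment tends to zero. Adding finitely many such increments, we obtain
\begin{equation}\label{flat}
\psi(L-c_n)-\psi(-L-c_n)\to0\qquad\text{for every }L>0.
\end{equation}
Since $\psi(1)>\psi(-1)$, this forces $|c_n|\to\infty$. Reflection, with $X_n$ replaced by $-X_n-J$, preserves \eqref{three}. We may thus assume that $c_n\to+\infty$ along a further subsequence. Then \eqref{flat} gives (D3).

Now $\PP[X_n>-1]\to0$. For each fixed $y_0>0$, \eqref{three} therefore gives
\[
\liminf_n\EE[\psi(X_n);A_n,\ X_n>y_0]\ge|\psi(-1)|>0 .
\]
As $\PP[X_n>y_0]\to0$, the score is unbounded above, which is (D1). Comparing with $\EE[\Delta_J(X_n);A_n]\to0$, we get $\inf_{y>y_0}\Delta_J(y)/\psi(y)=0$ for every $y_0$, which is (D2). This proves the upper bound in (ii).

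\medskip\noindent\textbf{Step 3: the lower bound in (ii).} By reflection assume (D1). We may take $r=r_n$ to be a positive integer. We check the hypothesis of Lemma \ref{Lglue} for the event that every minimizer has $D_1\ge r$.

Let $[-L,L]$ contain the signal and the support of $G$. Choose integers $M$ with $r\ll M\ll\Lambda_n$, and put $w=(rM)^{-1/2}$. Choose $x$ so large that $\psi(\varepsilon-3L)>\Lambda_n$ for all $\varepsilon$ in the support of $Q_x$.

Let the errors have law $(1-w)G+wQ_x$. With probability tending to one, no error within distance $r$ of $t_1^*$ is drawn from $Q_x$, but on each side some error within distance $M$ is. Call these two positions $\alpha$ and $\omega$. For large $n$ we have $(2M+1)|\psi(-4L)|\le\Lambda_n$. If $D_1<r$, Lemma \ref{Lout} with $s=2L$ and $T=\Lambda_n$ would give $2\Lambda_n\le\Lambda_n$. So $D_1\ge r$, and Lemma \ref{Lglue} completes the proof of (ii).

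\medskip\noindent\textbf{Step 4: defective losses.} By reflection, let $\psi$ itself satisfy (D1) -- (D3). Write the constant in (D2) as $2J$ and set $J_\rho=J$. Take $\varphi$ supported in $[0,J]$, and translate the signal into $[0,J]$.

Fix $j\ge1$ and $G\in\mathcal G$ supported in $[-L,L]$. For each integer $\ell\ge1$, use (D3) to choose $c\ge L+1$ with
\[
\psi(L+J-c)-\psi(-L-c)\le1/\ell .
\]
Put $a=-\EE_G\psi(\varepsilon-c)$, so that $a\ge|\psi(-1)|$. By (D1) and (D2), choose $y$ with
\[
\psi(y)\ge\ell(a+1),\qquad\psi(y+2J)-\psi(y)\le\frac{\psi(y)}{\ell(a+1)} .
\]
Let $b\ge\psi(y)$ be the mean of $\psi(\varepsilon-c)$ under $Q_{c+y}$, and put $G_\ell=(bG+aQ_{c+y})/(a+b)$. The new component has weight at most $1/\ell$. Under $G_\ell$ the score $\xi=\psi(\varepsilon-c)$ is centered, and in the notation of Lemma \ref{Lmask},
\begin{equation}\label{par}
|\xi|\le2b,\qquad ab\le\sigma^2\le2b\,\EE|\xi|\le4ab,\qquad\kappa\le2/\ell .
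\end{equation}
The lower bound on $\sigma^2$ is Jensen's inequality on each of the two components.

Let $n=n(\ell)$ be the least integer with $\Lambda_n\ge\ell ab$. As $\ell\to\infty$, we have $n\to\infty$ and $\Lambda_n\sim\ell ab$. Let $V$ consist of the $2\lceil j\Lambda_n\rceil$ indices around $t_1^*$; they fit into the sample by (A3). By \eqref{par},
\[
\theta=O(\Lambda_n/\sqrt\ell),\qquad\kappa\theta/\sigma^2\le2\theta/(\ell ab)\to0 .
\]
Lemma \ref{Lmask}(a) shows that $\PP[D_1\ge j\Lambda_n]\to1$ under $G_\ell$. Lemma \ref{Lglue} now gives the first claim of (iii).

For the second claim, fix $\ell>2j$ with $1/\ell\le\eta$, and let $n\to\infty$ with the law $G_\ell$ held fixed. Let the signal equal $J$ on the central $\min(\lceil j\Lambda_n\rceil,\lfloor n/4\rfloor)$ indices and $0$ elsewhere. By Kolmogorov's inequality and the law of large numbers, all interval sums of $\psi(Y_l-c)$ have modulus at most
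\[
O_\PP(\sqrt n)+(j\kappa+o_\PP(1))\Lambda_n .
\]
Since $j\kappa<1$, Lemma \ref{Lrec} gives $\PP[\An=\emptyset]\to1$. Apply Lemma \ref{Lglue}, and use the $j$th signal for $n_j\le n<n_{j+1}$. The resulting sequence of signals satisfies (A1) and (A3).
\eop

\pf{Theorem \ref{T2}}
(i) It suffices to show that alternative (b) of Lemma \ref{Lup} implies $m\le R_J(C\Lambda)$. Let $G$ be the law of $X$ given $A$. Take $x_0\in\{-1,1\}$ with $x_0\EE_G\psi\le0$, and put
\[
\nu=mG+\frac{m|\EE_G\psi|}{|\psi(x_0)|}\,\delta_{x_0}.
\]
This measure has mass at least $m$, has no atom at $0$, and satisfies $\int\psi\,d\nu=0$. By (b) and $\Lambda\ge1$, there is $C=C(\rho,J)\ge1$ such that $|\psi|\le C\Lambda$ holds $\nu$-almost everywhere and
\[
\int\Big(\frac{\Delta_J}{\Lambda}+\frac{\psi^2}{\Lambda^2}\Big)d\nu\le C .
\]
We decompose $\nu$ into two-point laws, as in the Skorokhod embedding. With $Z=\int_{x<0}|\psi|\,d\nu$,
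\[
\nu=\frac1Z\iint_{x<0<y}(\psi(y)-\psi(x))\,G_{x,y}\,\nu(dx)\,\nu(dy).
\]
Hence some pair $x<0<y$ with $a,b\le C\Lambda$ satisfies $\kappa(x,y)/\Lambda+ab/\Lambda^2\le C/m$. This gives $m\le R_J(C\Lambda)$.

(ii) By \eqref{Rdef} there are $x<0<y$ with
\[
a,b\le\eta_n\Lambda_n,\qquad r_n\kappa(x,y)<\eta_n\Lambda_n,\qquad r_nab<\eta_n^2\Lambda_n^2 .
\]
Replace the atoms of $G_{x,y}$ by smooth densities on $[x,x+\delta]$ and $[y,y+\delta]$, and adjust the weights so that $\psi$ stays centered. The functions $\psi$ and $\Delta_J$ are right-continuous. So for small $\delta$ the new law has $\beta\le2\eta_n\Lambda_n$, $r_n\kappa<\eta_n\Lambda_n$ and $r_n\sigma^2<\eta_n^2\Lambda_n^2$.

Apply Lemma \ref{Lmask}(b) with $c=0$ and $V=\{t_1^*-r_n,\dots,t_2^*+r_n-1\}$. Finally, mix in $N(0,1)$ with weight $n^{-2}$. This gives a law in $\cF$ and changes probabilities by at most $1/n$.

(iii) The choice $y=-x=1$ gives the lower bound. For the upper bound put $\eta=\frac12\min(|\psi(-J/2)|,\psi(J/2))$. If $\min(a,b)\ge\eta$, then $ab\ge\eta^2$. Otherwise the heavier atom $s$ of $G_{x,y}$ has $|\psi(s)|<\eta$, and so $|s|<J/2$. Then $\Delta_J(s)\ge\eta$ and $\kappa(x,y)\ge\eta/2$. In both cases the minimum in \eqref{Rdef} is $O(\Lambda^2)$.

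For $\psi(x)=x$ we have $\kappa\equiv J$, and $ab$ can be arbitrarily small. For bounded $\psi$, letting $y=-x\to\infty$ makes $\kappa$ tend to zero while $ab$ stays bounded.
\eop

\pf{Theorem \ref{T3}}
By reflection assume that $J=\mu^*_{k+1}-\mu_k^*>0$.

(i) Index the errors by $\mathbb Z$, and let $S_0=0$ and $S_{j+1}-S_j=\varepsilon_j$. Call $t\in\mathbb Z$ \emph{blind} if the function $j\mapsto S_j+J(j-t)_+$ is within $\Lambda$ of some affine function on $\{t-r,\dots,t+r\}$. The set of blind points is stationary. If $D_k\ge r$, then $t_k^*$ is blind, by \eqref{kkt}.

Suppose that $t$ and $t+d$ are blind, with $0<d<r$. Then $J(j-t)_+-J(j-t-d)_+$ is within $2\Lambda$ of an affine function, of slope $s$ say, on $\{t+d-r,\dots,t+r\}$. Compare the values at $t$ and $t+d$, and then at the two ends. This gives
\[
|Jd-sd|\le4\Lambda,\qquad|Jd-s(2r-d)|\le4\Lambda .
\]
Eliminating $s$, we obtain $d(r-d)\le hr$.

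Let $d_0$ be the smaller root of $d(r-d)=hr$, so that $d_0=hr/(r-d_0)\le2h$. No two blind points have a distance in $(d_0,r-d_0)$. Hence any $\lceil r-d_0\rceil$ consecutive integers contain at most $d_0+1$ blind points. By stationarity,
\[
\PP[t_k^*\text{ is blind}]\le\frac{d_0+1}{r-d_0}\le\frac{(h+1)r}{(r-2h)^2}\le\frac{h+1}{r-4h}.
\]

(ii) Put $d_1=\lfloor h/2\rfloor$ and $r'=r+d_1$. For $N\ge2$ let $U$ be uniform on $\{0,\dots,Nr'-1\}$. The sequence
\[
\varepsilon_i=-J\cdot\big(\lfloor(i+U)/r'\rfloor\bmod N\big)
\]
is strictly stationary. With probability $(1-1/N)(2d_1+1)/r'$, it drops by $J$ at a position $t_1^*+d$ with $|d|\le d_1$. It then has no other step inside the sample.

On this event the data are constant, apart from a shift by $\pm J$ on $|d|$ indices next to the midpoint. The partial sums of $Y_i-\bar Y$ have modulus at most $J|d|/2\le\Lambda$. By \eqref{kkt}, the unique minimizer is constant. Now let $N\to\infty$, and use $2d_1+1\ge h-1$ and $r'\le r+h$.

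(iii) We may assume $q\ge1$. Take $q$ blocks of length $m=\lfloor h\rfloor+1$ on each side of $t_k^*$. Suppose that the fit equals $c$ on all of them. By \eqref{kkt}, the sum of the errors over a left block is at least $m(c-\mu_k^*)-2\Lambda$. Over a right block it is at most $m(c-\mu_k^*)-mJ+2\Lambda$. As $mJ>4\Lambda$, every left sum exceeds every right sum. The $2q$ sums are exchangeable, so this has probability at most $\binom{2q}q^{-1}$.
\eop

\pf{Theorem \ref{T4}}
By reflection assume (D1). Choose an increasing function $h_0$ on $[1,\infty)$ with $h_0(x)\ge x$ and $\psi_-(h_0(x))>x|\psi(-4x)|$. Put $H(x)=h_0(x)+6x$, $x_1=1$ and $x_{j+1}=H(x_j)$. Define
\[
F=\sum_{j\ge1}\frac{1}{j(j+1)}N(x_j,1)\in\cF,\qquad\bar F=1-F .
\]
Since $x_{j+1}\ge7x_j$, we have $\bar F(x)\sim1/j$ uniformly for $x\in[x_j,x_{j+1}]$ as $j\to\infty$. Therefore, as $x\to\infty$,
\begin{equation}\label{tail}
\bar F(H(x))\sim\bar F(2x)\sim\bar F(x),\qquad\bar F(x)\ge1/\log x,\qquad F(-x)\le e^{-x^2/2}.
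\end{equation}
Write $r=r_n$, and choose integers $M$ with $r\ll M\ll\min(\Imin,n/N_n)$. Define $s$ by $\bar F(s)=(rM)^{-1/2}$. For large $n$, \eqref{tail} gives $s\ge3M$, and also $|u_i^*|\le s$. Put $T=3M|\psi(-4s)|$. Then $T<\psi_-(h_0(s))$.

\medskip\noindent\textbf{Step 1: a jump near $t_k^*$ forces a small penalty.} By \eqref{tail}, the following hold for all $k$ with probability tending to one:
\begin{itemize}
\item the errors within distance $r$ of $t_k^*$ are at most $s$;
\item the errors within distance $M$ of $t_k^*$ are at least $-s$;
\item on each side of $t_k^*$, some error within distance $M$ exceeds $H(s)$.
\end{itemize}
This event does not involve $\Lambda$. On it, Lemma \ref{Lout} at level $2s$ shows that $\min_kD_k<r$ implies $2\Lambda\le T$.

\medskip\noindent\textbf{Step 2: a small penalty forces many jumps.} Take $\lfloor n/(8M)\rfloor$ disjoint pairs of adjacent blocks of length $m=4M$. Suppose that $2\Lambda\le T$ and that the fit equals $c$ on one pair. By \eqref{kkt} we have $g_l\le T$, so $Y_l<c+h_0(s)$ on both blocks. Each block also contains some $Y_l>c-4s$, since otherwise its sum of the $g_l$ would be below $-T$. The maxima $X,X'$ of the errors on the two blocks therefore satisfy
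\begin{equation}\label{close}
|X-X'|<H(s).
\end{equation}

The event \eqref{close} does not involve $\Lambda$, and we claim that its probability tends to zero. First, $\PP[\min(X,X')\le H(s)]\to0$, because $m\bar F(H(s))\to\infty$. Second, uniformly in $x>H(s)$,
\[
\PP[x\le X'\le2x]\le m\big(\bar F(x)-\bar F(2x)\big)F(2x)^{m-1}\le\frac{\bar F(x)}{\bar F(2x)}-1\to0 ,
\]
where we used $m\pi(1-\pi)^{m-1}\le1$ for $\pi\in[0,1]$. The claim follows because $X$ and $X'$ are i.i.d.

By Markov's inequality, with probability tending to one at least half of the pairs violate \eqref{close}. Then every minimizer with $2\Lambda\le T$ has at least $\frac12\lfloor n/(8M)\rfloor>N_n$ jumps. Together with Step 1, this proves the theorem.
\eop

\pf{Theorem \ref{T5}}
Here $\psi(x)=\mathrm{sign}(x)|x|^{p-1}$. If $p\ge2$, then $\inf\Delta_J>0$ and $R_J(\Lambda)=O(\Lambda)$. The claims follow from Theorems \ref{T2}(i) and \ref{T1}(ii).

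Let $1<p<2$, and put $s=\min(|x|,y)$ in \eqref{Rdef}. The atom of modulus $s$ has weight at least $1/2$, so
\[
\kappa(x,y)\ge\tfrac12J(p-1)(s+J)^{p-2},\qquad ab\ge s^{2p-2}.
\]
Use the first bound if $s\le\Lambda^{1/p}$ and the second otherwise. This gives $R_J(\Lambda)=O(\Lambda^{2/p})$. Since $\Lambda_n^{2/p}\asymp\gamma_n=o(\Imin)$, Theorem \ref{T2}(i) yields the upper bound.

For the lower bound, translate the signal into an interval $[0,J]$ and take $r_n$ to be a positive integer. Fix $G\in\mathcal G$ and $\eta\in(0,1)$, and choose $K$ with $K^{p-1}>1/\eta$. Put $c=\Lambda_n^{1/p}$. For large $n$, mix $G$ with $Q_{(K+1)c}$ so that $\psi(\varepsilon-c)$ is centered. The weight of the new component tends to $1/(1+K^{p-1})<\eta$.

In the notation of Lemma \ref{Lmask}, we have $\beta\asymp\sigma\asymp c^{p-1}$ and $\kappa=O(c^{p-2})$. Let $V$ consist of the $2r_n=o(c^2)$ indices around $t_1^*$. Then
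\[
\theta=o(c^p)=o(\Lambda_n),\qquad\kappa\theta=o(c^{2p-2})=o(\sigma^2).
\]
Lemma \ref{Lmask}(a) gives $\PP[D_1\ge r_n]\to1$ under these laws, and Lemma \ref{Lglue} provides a single $F\in\cF$.
\eop

\end{document}
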